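# A Dimension Formula for Exact Discretizations of Ordering Cones

Claude

*Autonomous unpublished manuscript*

Khan and Sama showed that, for a cone with nonempty weak interior, a cone constraint is equivalent to its image under finitely many linear functionals. We ask how many functionals an affine constraint in $n$ variables needs when the cone only has a nonempty norm interior and the functionals may depend on the constraint. For every such closed convex cone in a Banach space, we find open pieces of the boundary, with dense union, on each of which one of two alternatives holds. Either a generic constraint in two or more variables has no locally exact discretization, or the least number of functionals for a generic constraint is, for large $n$, exactly a polynomial in $n$. Its degree and leading coefficient are determined by the simplest local description of the cone by continuous polynomials. No smoothness is assumed. For cones with analytic boundary, the dichotomy holds globally for the worst strictly feasible constraint, and sublinear growth characterizes the nonemptiness of the weak interior.

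*Keywords:* Exact discretization, ordering cones, weak interior, continuous polynomials, Hilbert series

## 1. Introduction

In what follows, $Z$ is a real Banach space and $K\ne Z$ is a closed convex cone with $\operatorname{int}K\neq\emptyset$. We write $K^+\subset Z^*$ for its positive dual cone and $\Sigma$ for the boundary of $-K$. Consider the problem

$$(P)\qquad \text{minimize } f(x)\ \text{ such that } g(x)\in -K,\quad x\in S,$$

where $S\subset\mathbb R^n$, the objective $f$ is scalar or vector valued, and $g:\mathbb R^n\to Z$. Linearly independent functionals $\mu_1,\dots,\mu_s\in Z^*$ define an operator $T^*=(\mu_1,\dots,\mu_s)$, a cone $\mathbb K_s=T^*(K)\subset\mathbb R^s$, and the discretized problem

$$(P^*)\qquad \text{minimize } f(x)\ \text{ such that } T^*g(x)\in-\mathbb K_s,\quad x\in S.$$

Khan and Sama [11, Theorem 3.5] proved that, if $K$ has a nonempty weak interior, then one family of functionals makes $(P)$ and $(P^*)$ equivalent for all data. They also observed that this hypothesis excludes every pointed cone in infinite dimension [11, Remark 3.4].

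A pointed cone may nevertheless admit an exact discretization adapted to the constraint. For the Lorentz cone of a Hilbert space and an affine map $g$, it suffices to project orthogonally onto the span of the axis and the range of $g$. This suggests two questions about affine constraints:

(a) Which cones admit exact discretizations?

(b) How many functionals are needed for $n$ variables?

Our main objective is to answer (b). We show that, locally and generically, the number is either infinite for all $n\geq2$, or equal for all large $n$ to

$$H(n)=\sum_{j=1}^d c_j\binom{n+j-1}{j-1},\qquad c_j\in\mathbb Z. \tag{1}$$

The second case occurs where membership in the cone is decided by finitely many continuous polynomials, which gives a generic answer to (a). Here $d$ is the least possible degree of such a description, and $c_d$ is the least number of polynomials of degree $d$ in it. The cones of [11] have $d=1$. For the cone $\{(t,y):t\ge\|y\|\}$ over $\ell_q$, with $1<q<\infty$ and $n\geq 2$, the number is $\binom{n+q-1}{q-1}$ when $q$ is an even integer, and it is infinite otherwise.

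Other finite reductions of cone constraints behave differently. The discretizations of semi-infinite programming [7] retain finitely many scalar inequalities, whereas $\mathbb K_s$ need not be polyhedral. Cone reducibility [3] allows a nonlinear map in place of $T^*$, so one inequality suffices wherever the boundary is smooth. Question (a) is closer to Kakutani's characterization of Euclidean spaces [9] and to the polynomial norms studied by Reznick [13]. The nearest rigidity result known to us is Timorin's theorem on sufficiently smooth maps of the plane that send lines into hyperplanes [15]. We know of no earlier answer to (b) for general cones.

Several of our tools are borrowed. Osculating spaces along lines are used in [15]. Gaining derivatives by integrating a functional equation over a parameter is a method developed by Járai [8]. The replacement of decomposable forms by forms of lower degree goes back to Schmidt [14]. Lemma 4.1 adapts an argument of Bik, Draisma and Eggermont [2] to continuous polynomials, and computing over a subalgebra generated by a regular sequence is an idea of Ananyan and Hochster [1].

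Section 2 relates discretizations to normal cones. Section 3 derives polynomial structure from discretizability in two variables. Section 4 proves the dimension formula (Theorem 4.4), and Section 5 gives its global version for analytic cones, together with examples.

## 2. Preliminaries

All polynomials on $Z$ are continuous, and open subsets of $\Sigma$ are relatively open. The *normals* at $z\in\Sigma$ are the elements of
$$K^+(z)=\{\mu\in K^+:\mu(z)=0\}.$$
For $e\in\operatorname{int}K$ we use the scalarizing functional (see [5])
$$p_e(z)=\min\{t: z\in te-K\}=\max\{\mu(z):\mu\in K^+,\ \mu(e)=1\}.$$
It is convex and Lipschitz in $z$, and jointly continuous in $(e,z)$. We write $p$ when $e$ is fixed. We have $-K=\{p\le0\}$, $\Sigma=\{p=0\}$, $p(z+te)=p(z)+t$, and
$$\partial p(z)=\{\mu\in K^+(z-p(z)e):\mu(e)=1\}. \tag{2}$$

The two-sided derivative $\partial_wp(z)$ in the direction $w$ exists exactly when all subgradients at $z$ agree on $w$. We will use two standard facts:

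**(D1)** If $\partial_wp(z)$ exists, $z_j\to z$ and $\mu_j\in\partial p(z_j)$, then $\mu_j(w)\to\partial_wp(z)$.

**(D2)** If $E$ is a finite-dimensional subspace containing $w$, then, for every $z$, the derivative $\partial_wp(z+b)$ exists for almost every $b\in E$.

For an open set $\Gamma\subset\Sigma$, let $\mathcal A_n(\Gamma)=\Gamma\times Z^n$ be the Baire space of the affine maps
$$g(x)=z_0+x_1z_1+\dots+x_nz_n,\qquad z_0\in\Gamma.$$
We associate with $g$ the operator $A_g(x_0,\dots,x_n)=\sum_{i=0}^n x_iz_i$, and we put $x^0=(1,0,\dots,0)$.

An affine map is *strictly feasible* if its range meets $-\operatorname{int}K$. These maps form an open subset of $\mathcal A_n(\Gamma)$, which is dense for $n\ge1$. Indeed, by (D2) and (2), a small change of $z_0$ within $\Gamma$ makes $\partial_{z_1}p(z_0)$ exist. Adding a small multiple of $e$ to $z_1$ then makes it nonzero.

**Definition 2.1.** A discretization $T^*$ is *exact for $g$ on* $O\subset\mathbb R^n$ if, for every $x\in O$,
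$$g(x)\in-K\iff T^*g(x)\in-T^*(K).$$
For $g\in\mathcal A_n(\Sigma)$, we denote by $\delta(g)$ the least number of functionals in a discretization that is exact on some neighborhood of $0$. If there is none, then $\delta(g)=\infty$.

Exactness on $O$ implies that $(P)$ and $(P^*)$ have the same feasible points and the same weak minimizers, for every $f$ and every $S\subset O$.

**Lemma 2.2.** *Let $g$ be affine, let $O$ be an open convex set containing a point $x^\circ$ with $g(x^\circ)\in-\operatorname{int}K$, and let $F$ be the span of the components of $T^*$.*

*(i) If $F$ contains a nonzero normal at each point of $g(O)\cap\Sigma$, then $T^*$ is exact on $O$.*

*(ii) If $T^*$ is exact on $O$ and $z\in g(O)\cap\Sigma$, then each $\mu\in K^+(z)$ agrees on the range of $g$ with some $\tilde\mu\in F\cap K^+(z)$. In particular, $F$ contains a nonzero normal at $z$.*

*Proof.* (i) Let $x\in O$ with $g(x)\notin-K$. The segment from $x^\circ$ to $x$ contains a point $x'$ with $g(x')\in\Sigma$. A nonzero $\mu\in F\cap K^+(g(x'))$ is negative at $g(x^\circ)$, and hence positive at $g(x)$. Thus $T^*g(x)\notin-T^*(K)$. The other implication in Definition 2.1 always holds.

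(ii) Write $z=g(x)$ with $x\in O$. Then $x$ is a local, hence global, maximizer of $\mu\circ g$ on the convex set $\{T^*g\in-T^*(K)\}$, with value $0$. Since $T^*$ is open, Slater's condition holds at $x^\circ$. Hence there is $\lambda\in T^*(K)^+$ such that $\tilde\mu=\lambda\circ T^*$ satisfies $(\mu-\tilde\mu)\circ g\le0$ on $\mathbb R^n$. This affine function is therefore constant. It is nonnegative at $x$, so it vanishes. Finally, if $\mu\neq0$, then $\tilde\mu(g(x^\circ))<0$. $\square$

**Definition 2.3.** Let $P=(P_1,\dots,P_r)$ be a family of nonconstant polynomials on $Z$. It is a *description* at $\bar z\in\Sigma$ if $P'(\bar z)$ is surjective and
$$(-K)\cap W=\{z\in W:P(z)\in D\} \tag{3}$$
for some open neighborhood $W$ of $\bar z$ and some $D\subset\mathbb R^r$. In this case $\bar z$ is a *polynomial point*. The family *controls* an open set $\Gamma\subset\Sigma$ if
$$K^+(z)\subset\operatorname{span}\{P_1'(z),\dots,P_r'(z)\}\quad\text{for all }z\in\Gamma.$$

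No regularity is required of $D$. Shrink $W$ in (3) so that $P$ is a submersion on $W$. Then $z\in W$ belongs to $\Sigma$ exactly when $P(z)\in D\setminus\operatorname{int}D$. Moreover, the contingent cones satisfy $T(-K,z)=P'(z)^{-1}T(D,P(z))$. Taking negative polars gives
$$K^+(z)=\{\langle\nu,P'(z)\,\cdot\,\rangle:\nu\in T(D,P(z))^-\},\qquad z\in\Sigma\cap W. \tag{4}$$
In particular, a description at $\bar z$ controls a neighborhood of $\bar z$.

**Lemma 2.4.** *Let $P$ control $\Gamma$, and let $d_i=\deg P_i$.*

*(i) Every $g\in\mathcal A_n(\Gamma)$ has $\delta(g)<\infty$. If $g$ is strictly feasible, then $\delta(g)\le\sum_i\binom{n+d_i-1}{d_i-1}$.*

*(ii) If $\bar z\in\Gamma$ and $P'(\bar z)$ is surjective, then $P$ is a description at $\bar z$.*

*Proof.* (i) Apply Lemma 2.2(i) to the span of the coefficients of the $Z^*$-valued polynomials $x\mapsto P_i'(g(x))$. If $g$ is not strictly feasible, first add a variable with direction $e$.

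(ii) Take a small submersion chart $W$ around $\bar z$ in which the fibres of $P$ are connected. Let $\gamma:[0,1]\to W$ be a smooth curve in one fibre, and put $u=p\circ\gamma$. Almost everywhere, $u'=\mu(\gamma')$ for some $\mu\in\partial p(\gamma)$. By (2), $\mu=\langle\nu,P'(\gamma-ue)\,\cdot\,\rangle$, and $\nu$ is bounded because $P'$ is uniformly surjective near $\bar z$. Since $P'(\gamma)\gamma'=0$, we get $|u'|\le M|u|$ for a constant $M$. By Gronwall's inequality, $u$ vanishes either everywhere or nowhere. Thus the sign of $p$ is constant on each fibre, which gives (3). $\square$

## 3. Discretization of Problems in Two Variables

We begin with two lemmas on smooth maps, where smooth means $C^\infty$.

**Lemma 3.1.** *Let $U,V\subset Z$ be nonempty open sets and let $\varphi:U\to\mathbb R$ be smooth. Suppose that, for all $z\in U$ and $v\in V$, the functionals $\varphi'(z+sv)$ with $s$ near $0$ span at most $N$ dimensions. Then there are finitely many polynomials $P_j$ such that $\varphi'(z)\in\operatorname{span}_jP_j'(z)$ on a nonempty open subset of $U$.*

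*Proof.* Put $\gamma(s)=\varphi'(z+sv)$. Let $r\le N$ be the largest integer such that $\gamma(0),\dots,\gamma^{(r-1)}(0)$ are independent for some pair $(z_0,v_0)$. If $r=0$, then $\varphi'=0$.

Otherwise take $z=z_0$, $v$ near $v_0$, and $|s|<\varepsilon$. The functionals $\gamma(s),\dots,\gamma^{(r-1)}(s)$ are independent, and $\gamma^{(r)}(s)$ lies in their span. By uniqueness for linear differential equations, this span does not depend on $s$. Hence
$$\varphi'(z_0+sv)\in\operatorname{span}\{D^j\varphi(z_0)[v,\dots,v,\,\cdot\,]:1\le j\le r\}.$$
Take $P_j(z)=D^j\varphi(z_0)[z-z_0,\dots,z-z_0]$. The points $z_0+sv$ with $0<s<\varepsilon$ form the required open set. $\square$

**Lemma 3.2.** *Let $Y$ be a Banach space, let $a:U\to Y$ be Lipschitz on an open set $U\subset Z$, and let $U_*$ be dense and open in $U$. Suppose that near each point of $U_*$ an identity*
$$a(z)=\Psi\big(a(z+y_1+s_1b),\dots,a(z+y_l+s_lb)\big) \tag{5}$$
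*holds for all small $b\in Z$, where $z+y_i\in U$, $s_i\ne0$, and $\Psi$ is smooth on an open subset of $Y^l$. Then $a$ is smooth on $U_*$.*

*Proof.* Say that a map is of class $\mathcal C^k$ if its iterated directional derivatives of orders $0,\dots,k$ exist and are jointly continuous in the point and the directions. These classes are stable under composition. In Banach spaces, a map belonging to all of them is smooth in the Fréchet sense [10].

Fix a point of $U_*$. Replacing $y_i$ by $y_i+s_ib_0$ for a suitable small $b_0$, we may assume that all the arguments in (5) lie in $U_*$. Let $\rho$ be a smooth function on $\mathbb R$ with integral $1$ and support close to $0$. For $\|h\|<1$ put
$$a_i(\sigma)=a(z+y_i+s_i\sigma h),\qquad B_i(\sigma)=s_i^{-1}\rho(\sigma)\,\partial_i\Psi(a_1(\sigma),\dots,a_l(\sigma)).$$
Use (5) with $b=\sigma h$ at $z$ and at $z+\tau h$, expand $\Psi$ to first order, and integrate against $\rho$. We obtain
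$$\frac{a(z+\tau h)-a(z)}{\tau}=\sum_i\int B_i(\sigma)\,\frac{a_i(\sigma+\tau/s_i)-a_i(\sigma)}{\tau/s_i}\,d\sigma+O(\tau).$$
Consequently $a'(z;h)$ exists and equals the sum of Riemann–Stieltjes integrals $\sum_i\int B_i\,da_i$. The functions $a_i$ and $B_i$ are uniformly Lipschitz in $\sigma$, and they depend continuously on $(z,h)$ in the uniform norm. Hence the integrals are continuous in $(z,h)$, and $a\in\mathcal C^1(U_*)$.

Suppose that $a\in\mathcal C^k(U_*)$ with $k\ge1$. Then $a_i$ and $B_i$ are $\mathcal C^k$ in $(z,h,\sigma)$. Integration by parts in the difference quotient shows that the derivative of $\int B_i\,\partial_\sigma a_i\,d\sigma$ in a direction $\theta$ of the variable $(z,h)$ is
$$\int(\partial_\theta B_i\,\partial_\sigma a_i-\partial_\sigma B_i\,\partial_\theta a_i)\,d\sigma .$$
This is $\mathcal C^{k-1}$ in $(z,h,\theta)$. Thus $a'(z;h)$ is $\mathcal C^k$, and $a\in\mathcal C^{k+1}(U_*)$. $\square$

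Fix $e\in\operatorname{int}K$, and let $O,V\subset Z$ be nonempty and open. An *$N$-frame in $(O,V)$* consists of points $z+t_iv\in O$, with $v\in V$, and directions $w_k\in Z$, such that the matrix
$$\big(\partial_{w_k}p(z+t_iv)\big)_{i,k=1}^N$$
exists and is invertible. By moving the base point along the line, we can always arrange that $z\in O$ and that all $t_i\ne0$. Let $N(O,V)$ be the supremum of the sizes of the frames. It is at least $1$, since $\partial_ep=1$.

The function $p$ need not be smooth anywhere. The next proof constructs a smooth bundle of finite rank that contains its subgradients.

**Proposition 3.3.** *If $N(O,V)<\infty$, then there are finitely many polynomials $P_j$ such that $\partial p(z)\subset\operatorname{span}_jP_j'(z)$ on a nonempty open subset of $O$.*

*Proof.* After shrinking $O$ and $V$, we may assume that $N(O',V')=N$ for all nonempty open $O'\subset O$ and $V'\subset V$. The letter $M$ denotes constants.

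*Step 1. Linear relations along lines.* Fix an $N$-frame with base point $z^0\in O$, direction $v_0$, nonzero parameters $t_i$, and directions $w_k$. By (D1), there are open balls $U\subset O$ around $z^0$ and $V_0\subset V$ around $v_0$ with the following property. For $(z,v)\in U\times V_0$, the points $z+t_iv$ lie in $O$, and all matrices $(\mu_i(w_k))$ with $\mu_i\in\partial p(z+t_iv)$ have uniformly bounded inverses.

Put $G=(\partial_{w_1}p,\dots,\partial_{w_N}p)$. Call $(z,v,w)\in U\times V_0\times Z$ *admissible* if $G$ and $\partial_wp$ exist at all the points $z+t_iv$. In this case define $c(z,v,w)\in\mathbb R^N$ by
$$\partial_wp(z+tv)=\langle G(z+tv),c(z,v,w)\rangle \tag{6}$$
for $t=t_1,\dots,t_N$. Since there is no $(N+1)$-frame, (6) holds whenever $z+tv\in O$ and its terms exist.

On admissible triples, $c$ is linear in $w$, bounded by $M\|w\|$, and continuous in $(z,v)$. Also, $c(z,v,w_k)$ is the $k$th unit vector. For every $z$ and every finite set of directions $w$, the admissible $v$ are dense in $V_0$. This follows from (D2), because $t_i\ne0$.

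*Step 2. Elimination of $v$.* Let $L(z)\subset\mathbb R^N$ be the span of all differences $c(z,v,w)-c(z,v',w)$ formed with admissible triples. Let $\Pi(z)$ be the orthogonal projection onto $L(z)^\perp$. Then
$$a(z)w=\Pi(z)c(z,v,w)$$
does not depend on the admissible $v$, and it defines $a(z)\in\mathcal L(Z,\mathbb R^N)$. The columns of $\Pi(z)$ are the vectors $a(z)w_k$.

Let the maximal dimension $\ell$ of $L(z)$ be attained at $z^1$, with basis
$$c(z,v_j,u_j)-c(z,v_{\ell+j},u_j),\qquad 1\le j\le\ell, \tag{7}$$
at $z=z^1$. Let $z$ vary in a small ball $U_1\subset U$ around $z^1$, and let $v_1,\dots,v_{2\ell}$ undergo small admissible perturbations. By (D1), the vectors (7) stay in a compact set of independent $\ell$-tuples. By maximality they remain a basis of $L(z)$. In particular, $a$ has constant rank on $U_1$.

We claim that $a$ is Lipschitz on $U_1$. Let $\|w\|\le1$ and $\|h\|=1$, and let $u$ run through the list $w,w_1,\dots,w_N,u_1,\dots,u_\ell$. Put $b=\beta_0h+\sum_u\beta_uu$, with $\beta$ in a fixed small cube. Compute $a$ using $v_j+b$ in place of $v_j$, for $0\le j\le2\ell$. For almost every $\beta$ we get
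$$|a(z+\tau h)w-a(z)w|\le M\sum_{i,j,u}\big|\partial_up(z+\tau h+t_i(v_j+b))-\partial_up(z+t_i(v_j+b))\big|. \tag{8}$$

A Lipschitz convex function $\phi$ on $\mathbb R^2$ satisfies, on each square $J$,
$$\iint_J|\partial_2\phi(\alpha+\tau,\eta)-\partial_2\phi(\alpha,\eta)|\,d\alpha\,d\eta\le M|\tau|\qquad(|\tau|\le1),$$
where $M$ depends only on $J$ and the Lipschitz constant. For smooth $\phi$ this follows from $2|\partial_{12}\phi|\le\partial_{11}\phi+\partial_{22}\phi$, and the general case follows by mollification. Average (8) over $\beta$, integrating each term first in $(\beta_0,\beta_u)$. The result is at most $M|\tau|$, uniformly in $w$ and $h$. This proves the claim.

*Step 3. Two identities.* For admissible $(z,v,w)$ with $z,z+sv\in U_1$, we have
$$a(z+sv)w=\Pi(z+sv)\,c(z,v,w). \tag{9}$$
If $(z+sv,v,w)$ is also admissible, then (6) gives $c(z+sv,v,w)=c(z,v,w)$, and (9) follows. The general case follows by perturbing $z$, using (D2) and continuity.

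Next we show that
$$\partial p(z)\ \text{annihilates}\ \ker a(z)\qquad\text{for every }z\in U_1. \tag{10}$$
Fix $w$. For a dense set of points $z'$, all the derivatives needed to apply (6), with $t=0$, to $w$ and to the terms of (7) exist. At these points $G(z')\perp L(z')$, and so
$$|\partial_wp(z')|=|\langle G(z'),a(z')w\rangle|\le M|a(z')w|.$$
Let $\mu\in\partial p(z)$, and let $z'\to z+\varepsilon w$ with $\varepsilon>0$. Monotonicity of $\partial p$ gives $\mu(w)\le M|a(z+\varepsilon w)w|$. Letting $\varepsilon\to0$ and using both $w$ and $-w$, we obtain (10).

*Step 4. Smoothness.* Let $\Omega$ be the set of pairs $(z,v)\in U_1\times V_0$ for which there are nonzero $s_1,\dots,s_N$ with $z+s_iv\in U_1$ and $\sum_i\Pi(z+s_iv)$ invertible. This set is open.

To prove that it is dense, take an $N$-frame in any open $U'\subset U_1$ and $V'\subset V_0$, with base point $z\in U'$, nonzero parameters $s_i$, and directions $w'_k$. Perturb its direction $v$ so that all the triples $(z,v,w_k')$ are admissible. By (D1), subgradients $\mu_i\in\partial p(z+s_iv)$ still give an invertible matrix $(\mu_i(w_k'))$. By (10) and (9),
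$$\mu_i(w_k')=\langle\lambda_i,c(z,v,w_k')\rangle$$
for some $\lambda_i$ in the range of $\Pi(z+s_iv)$. These ranges therefore span $\mathbb R^N$, so $(z,v)\in\Omega$.

For admissible triples with $(z,v)\in\Omega$, identity (9) yields
$$c(z,v,w)=\Big(\sum_i\Pi(z+s_iv)\Big)^{-1}\sum_ia(z+s_iv)w. \tag{11}$$
The tuples $(z,\tilde v_0,\dots,\tilde v_{2\ell})$ with all $(z,\tilde v_j)\in\Omega$ form a dense open set. Hence, for $z$ in a dense open set $U_*\subset U_1$, there is such a tuple with each $\tilde v_j$ close to $v_j$.

Substitute (11), with $v=\tilde v_j+b$, into (7) and into $a(z)w=\Pi(z)c(z,\tilde v_0+b,w)$. This gives an identity of the form (5). For each $z$ and $w$ it holds for a dense set of small $b$, and hence for all small $b$ by continuity. By Lemma 3.2, $a$ is smooth on $U_*$.

*Step 5. Integration.* Consider the smooth local vector fields $\xi$ on $U_*$ such that $\partial p(z)$ annihilates $\xi(z)$ for every $z$. These are exactly the fields whose flows preserve $p$. The flow of one such field therefore carries any other to a field of the same kind. Differentiating, we see that the class is closed under Lie brackets.

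Let $\mathcal D(z)$ be the space of the values of these fields at $z$. By (10), it contains the fibre of the smooth bundle $\ker a$, which has finite codimension. On the open set where its codimension is least, $\mathcal D$ is thus a smooth involutive subbundle. The Frobenius theorem [12, Chapter VI] gives a ball $U_2$ and a smooth submersion $\psi=(\psi_1,\dots,\psi_k)$ on $U_2$ with $\ker\psi'=\mathcal D$. Consequently,
$$\partial p(z)\subset\operatorname{span}_i\psi_i'(z)\subset\{\langle\lambda,a(z)\,\cdot\,\rangle:\lambda\in\mathbb R^N\}.$$

By (9), each matrix $(\psi_i'(z+s_jv)w'_l)_{j,l=1}^{N+1}$, formed at points of $U_2$, is singular when the triples $(z,v,w_l')$ are admissible. By density it is singular for all $v\in V_0$. Thus each $\psi_i$ satisfies the hypothesis of Lemma 3.1. Applying that lemma to $\psi_1,\dots,\psi_k$ on successively smaller open sets completes the proof. $\square$

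**Theorem 3.4.** *Let $\Gamma\subset\Sigma$ be open. If $\{g\in\mathcal A_2(\Gamma):\delta(g)<\infty\}$ is not meagre, then a finite family of homogeneous polynomials controls a nonempty open subset of $\Gamma$.*

*Proof.* For some $N$, the maps that have an exact discretization on $\{\|x\|<1/N\}$ with at most $N$ functionals are dense in a nonempty open set. Take a strictly feasible $\bar g$ in this open set. There is an invertible matrix $\Theta$ fixing $x^0$ such that $A_{\bar g}\Theta$ has columns $(\bar z,\bar e,\bar v)$, with $\bar e\in\operatorname{int}K$ and $\bar v\ne0$.

Apply the same change of coordinates to the maps near $\bar g$. By Lemma 2.2(ii), homogeneity and (2), there is $\eta>0$ with the following property. For a dense set of triples $(z,e,v)\in\Gamma\times Z^2$ near $(\bar z,\bar e,\bar v)$, some subspace $F$ of dimension at most $N$ satisfies
$$F\cap\partial p_e(z+tv)\ne\emptyset\qquad(|t|<\eta). \tag{12}$$

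Put $p=p_{\bar e}$, and take small balls $V$ around $\bar v$ and $O$ around $\bar z$. We require that $z-p(z)\bar e\in\Gamma$ for $z\in O$, and that $|t|<\eta$ whenever $z,z+tv\in O$ and $v\in V$.

Suppose that $(O,V)$ has an $(N+1)$-frame. Translate it along $\bar e$ so that its base point $z$ lies in $\Gamma$. Approximate $(z,\bar e,v)$ by triples $(z_j,e_j,v_j)$ satisfying (12), and choose
$$\mu_{ji}\in F_j\cap\partial p_{e_j}(z_j+t_iv_j).$$
These functionals are bounded, and their weak\* cluster points belong to $\partial p(z+t_iv)$. So $(\mu_{ji}(w_k))_{i,k}$ converges to the invertible matrix of the frame. This contradicts $\dim F_j\le N$.

Hence Proposition 3.3 gives polynomials $P_j$ near some $z^*\in O$. By (2), the polynomials $P_j(\,\cdot+p(z^*)\bar e)$ control a neighborhood of $z^*-p(z^*)\bar e$ in $\Gamma$. So do their homogeneous components of positive degree. $\square$

## 4. A Dimension Formula for Affine Constraints

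A *form* is a homogeneous polynomial of positive degree. It is *decomposable* if it is a finite, possibly empty, sum of products of two forms. A family $Q=(Q_1,\dots,Q_r)$ of forms on $Z$, of degrees $d_1,\dots,d_r$, is *free* if no nontrivial linear combination of members of equal degree is decomposable.

Write $\mathbb R[x]=\mathbb R[x_0,\dots,x_n]$ and $\mathcal M=\bigoplus_i\mathbb R[x]_{d_i-1}$, where subscripts denote homogeneous components. We call $A\in\mathcal L(\mathbb R^{n+1},Z)$ *regular* if the following conditions hold:

**(R1)** The operator $\Lambda_A:Z\to\mathcal M$ given by $(\Lambda_Ah)(x)=Q'(Ax)h$ is surjective.

**(R2)** The Jacobian of $q=Q\circ A$ has rank $r$ at every nonzero complex zero of $q$.

**Lemma 4.1.** *If $Q$ is free, then the regular operators form a dense open set, invariant under invertible linear changes of the variable $x$.*

*Proof.* Openness and invariance are clear. Let $\ell_{i\alpha}(A)\in Z^*$ be the coefficient of $x^\alpha$ in $Q_i'(Ax)$, for $|\alpha|=d_i-1$. Condition (R1) says that these functionals are independent.

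Suppose that they are dependent for every $A$. Take a nonzero minor of the largest possible size, attained at $A_0$, and expand a bordered minor. This gives an identity
$$\sum_{i,\alpha}a_{i\alpha}(A)\,\ell_{i\alpha}(A)=0,$$
where the $a_{i\alpha}$ are polynomials in $A$ that do not all vanish at $A_0$. Let $d_*$ be the largest $d_i$ for which some $a_{i\alpha}(A_0)\ne0$.

Fix $\xi\in\mathbb R^{n+1}$, substitute $A_zx=A_0x+\langle\xi,x\rangle z$, and evaluate the identity at $z$. The polynomials $a_{i\alpha}(A_z)-a_{i\alpha}(A_0)$ and $\ell_{i\alpha}(A_z)(z)$ both vanish at $z=0$. Hence every homogeneous component of $\sum a_{i\alpha}(A_0)\ell_{i\alpha}(A_z)(z)$ is decomposable. The component of degree $d_*$ is
$$d_*\sum_{d_i=d_*}\Big(\sum_\alpha a_{i\alpha}(A_0)\binom{d_*-1}{\alpha}\xi^\alpha\Big)Q_i(z).$$
For a suitable $\xi$ this combination is nontrivial, which contradicts freeness.

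Thus (R1) holds somewhere. Since the minors are polynomials in $A$, it holds on a dense set. Where it holds, the map $A\mapsto Q\circ A$ is a submersion into $\bigoplus_i\mathbb R[x]_{d_i}$, because its derivative in the direction $x\mapsto x_jh$ is $x_j\Lambda_Ah$. By Bertini's theorem [6, II.8.18], the tuples of real forms satisfying (R2) are dense in that space. The result follows. $\square$

**Lemma 4.2.** *Let $n\ge r+1$, and let $q$ satisfy (R2).*

*(i) The real points where $q'$ has rank less than $r$ form an algebraic set of dimension at most $n-1$.*

*(ii) The forms $q_i$ are algebraically independent, and $\mathbb R[x]$ has a homogeneous basis $(b_\alpha)$ over $\mathbb R[q]$, with*
$$\sum_\alpha t^{\deg b_\alpha}=\frac{\prod_i(1-t^{d_i})}{(1-t)^{n+1}}. \tag{13}$$

*(iii) The $b_\alpha$ are linearly independent on every nonempty open piece of a real fibre $q^{-1}(y)$ on which $q'$ has rank $r$.*

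*Proof.* The complex cone $\{q=0\}$ has dimension $n+1-r\ge2$. It meets the cone $\{\operatorname{rank}q'<r\}$ at most at the origin. The latter therefore has dimension at most $r\le n-1$, which proves (i).

Since $\{q=0\}$ has codimension $r$, the $q_i$ form a regular sequence. Any homogeneous basis of $\mathbb R[x]/(q)$ then lifts to a basis as in (ii); see [4, Chapters 17 and 18].

The ring $\mathbb C[x]/(q)$ is a complete intersection of dimension at least $2$, regular away from the origin. It is normal by Serre's criterion [4, Theorem 18.15]. Being graded and connected, it is a domain. By (ii), the $b_\alpha$ form a basis of $\mathbb C[x]/(q-y)$, and those of degree at most $s$ span the image of the polynomials of degree at most $s$. The associated graded ring is therefore $\mathbb C[x]/(q)$, so the ideal $(q-y)$ is prime.

A polynomial that vanishes on a real piece as in (iii) vanishes on an open piece of the complex fibre, by the analytic implicit function theorem. It thus belongs to the prime ideal $(q-y)$. This proves (iii). $\square$

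We can now carry out the count.

**Proposition 4.3.** *Let a free family $Q=(Q_1,\dots,Q_r)$ of maximal degree $d$ control a nonempty open set $\Gamma_0\subset\Sigma$. Then $Q$ is a description at every point of some nonempty open $\Gamma\subset\Gamma_0$, and there is a polynomial $H$ of the form (1) such that, for every $n\ge r+1$:*

*(i) If $A$ is regular, then the normals at the points of $\Gamma\cap\operatorname{range}A$ span at most $H(n)$ dimensions.*

*(ii) We have $\delta(g)=H(n)$ on a dense open subset of $\mathcal A_n(\Gamma)$.*

*Moreover, $c_d$ is the dimension of the span of the vectors $(\nu_i)_{d_i=d}$, where $\langle\nu,Q'(z)\,\cdot\,\rangle$ runs through the normals at the points $z\in\Gamma$.*

*Proof.* Take $\bar z\in\Gamma_0$ and a regular $A$ whose range passes close to both $\bar z-\varepsilon e$ and $\bar z+\varepsilon e$, with $\varepsilon$ small. Then $A^{-1}(\Gamma_0)$ contains an open piece of the boundary of a convex cone with nonempty interior in $\mathbb R^{n+1}$. This piece has dimension $n$. By Lemma 4.2(i), $Q'$ is surjective at some point of $\Gamma_0$. By Lemma 2.4(ii), there is an open $W$ on which $Q$ is a submersion and (3), (4) hold, with $\emptyset\ne\Gamma=\Sigma\cap W\subset\Gamma_0$.

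Grade $R=\mathbb R[y_1,\dots,y_r]$ by $\deg y_i=d_i$, and grade $\mathcal F=R^r$ by $\mathcal F_s=\bigoplus_iR_{d_i+s}$. For a nonempty open $\Gamma'\subset\Gamma$, let $\mathcal N(\Gamma')$ be the submodule generated by the homogeneous $\theta\in\mathcal F$ such that
$$\langle\nu,\theta(y)\rangle=0\qquad\text{for all }y\in Q(\Gamma'),\ \nu\in T(D,y)^-. \tag{14}$$
These modules increase as $\Gamma'$ decreases. Since $\mathcal F$ is Noetherian, we can shrink $W$ so that $\mathcal N(\Gamma')$ is the same module $\mathcal N$ for all nonempty open $\Gamma'\subset\Gamma$.

Define $c_j$ as the coefficient of $t^{-j}$ in
$$\kappa(t)=\prod_i(1-t^{d_i})\sum_{s\ge-d}\dim(\mathcal F/\mathcal N)_s\,t^s. \tag{15}$$
The $c_j$ are integers, and $H(n)$ is the coefficient of $t^{-1}$ in $\kappa(t)(1-t)^{-n-1}$. The space $\mathcal F_{-d}$ consists of the constant vectors supported on $\{i:d_i=d\}$. As $c_d=\dim(\mathcal F/\mathcal N)_{-d}$, the last assertion of the proposition follows.

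(i) By Lemma 4.2(ii), each $\omega\in\mathcal M$ has a unique expansion
$$\omega(x)=\sum_\alpha b_\alpha(x)\,\theta_\alpha(q(x)),\qquad\theta_\alpha\in\mathcal F_{-1-\deg b_\alpha}.$$
Let $\mathcal M_0$ consist of those $\omega$ for which all $\theta_\alpha\in\mathcal N$. By (13) and (15), its codimension is $H(n)$. By (R1), $\Lambda_A^{-1}(\mathcal M_0)$ has codimension $H(n)$ in $Z$. By (4) and (14), every normal at a point of $\Gamma\cap\operatorname{range}A$ annihilates this subspace.

(ii) Consider the maps $g\in\mathcal A_n(\Gamma)$ for which $A=A_g$ is regular and $q'(x^0)$ is surjective. They form an open set, and we first show that it is dense.

Surjectivity of $q'(x^0)$ can be achieved by perturbing $z_1,\dots,z_n$. Once it holds, $q$ is open near $x^0$. By (3), there are then points $x^\pm$ arbitrarily close to $x^0$ with $p(Ax^-)<0<p(Ax^+)$. In particular, $g$ is strictly feasible. For a regular $A'$ close to $A$, some $x'\in[x^-,x^+]$ satisfies $A'x'\in\Gamma$. Composing $A'$ with a matrix close to the identity that sends $x^0$ to $x'$ proves density.

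Fix $g$ in this dense open set. Let $O\subset\mathbb R^{n+1}$ be any small open neighborhood of $x^0$ such that $A(O)\subset W$ and $q$ is a submersion on $O$. Let $F_O$ be the span of the normals at the points of $A(O)\cap\Sigma$. We claim that $\dim F_O=H(n)$.

Suppose that $F_O$ annihilates $h$, and expand $\omega=\Lambda_Ah$ as above. The set $\Gamma'=\Gamma\cap Q^{-1}(q(O))$ is nonempty and open. Let $y\in Q(\Gamma')$ and $\nu\in T(D,y)^-$. For every $x\in O\cap q^{-1}(y)$, we have $Ax\in\Sigma$, and $\langle\nu,Q'(Ax)\,\cdot\,\rangle$ is a normal there. Therefore
$$\sum_\alpha b_\alpha(x)\,\langle\nu,\theta_\alpha(y)\rangle=0\qquad\text{for all }x\in O\cap q^{-1}(y).$$
By Lemma 4.2(iii), all the numbers $\langle\nu,\theta_\alpha(y)\rangle$ vanish. Hence $\theta_\alpha\in\mathcal N(\Gamma')=\mathcal N$, and $\omega\in\mathcal M_0$. Together with (i), this proves the claim.

Lemma 2.2(i) now gives $\delta(g)\le H(n)$. Conversely, let $F$ be the span of a locally exact discretization, and take $O$ small enough. By Lemma 2.2(ii) and homogeneity, each normal $\langle\nu,Q'(Ax)\,\cdot\,\rangle$ with $x\in O$ agrees on $\operatorname{range}A$ with a normal $\langle\tilde\nu,Q'(Ax)\,\cdot\,\rangle\in F$. Since $q'(x)$ is surjective, $\nu=\tilde\nu$. Thus $F_O\subset F$, and $\delta(g)\ge H(n)$. $\square$

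The following is our main result.

**Theorem 4.4.** *Let $K\ne Z$ be a closed convex cone with nonempty interior in a real Banach space $Z$. Every nonempty open subset of $\Sigma$ contains a nonempty open set $\Gamma$ for which one of the following holds.*

**(I)** *No point of $\Gamma$ is polynomial. For every $n\ge2$, we have $\delta(g)=\infty$ on a residual subset of $\mathcal A_n(\Gamma)$.*

**(II)** *Every point of $\Gamma$ is polynomial, and $\delta$ is finite on every $\mathcal A_n(\Gamma)$. There are integers $d\ge1$ and $c_1,\dots,c_d$, with $c_d\ge1$, such that, for all sufficiently large $n$,*
$$\delta(g)=\sum_{j=1}^dc_j\binom{n+j-1}{j-1}$$
*on a dense open subset of $\mathcal A_n(\Gamma)$. At each point of $\Gamma$, the number $d$ is the least maximal degree of a description, and $c_d$ is the least number of members of degree $d$ in a description of maximal degree $d$.*

*Proof.* Let $\Gamma_0$ be the given set. Suppose first that no nonempty open subset of $\Gamma_0$ is controlled by finitely many forms. Then $\Gamma_0$ has no polynomial point, by (4). Theorem 3.4 gives (I) for $\Gamma=\Gamma_0$ and $n=2$. A discretization that is exact for $g$ is exact for its restriction to the first two variables, so (I) holds for all $n\ge2$.

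Otherwise, order the finite families of forms by comparing their numbers of members of each degree, starting from the highest degree. The resulting order on these sequences of numbers is a well-ordering. Choose a least family $Q$ among those that control some nonempty open subset of $\Gamma_0$.

This family is free. If it were not, one member would be a polynomial in the other members and in finitely many forms of lower degree. By the chain rule, replacing it with those forms would give a smaller controlling family.

Apply Proposition 4.3 to $Q$, and let $k$ be the number of members of the maximal degree $d$. If $c_d<k$, then, after a linear change among these members, one of them has coefficient zero in every normal on $\Gamma$. It can be omitted, contrary to minimality. Hence $c_d=k$. The finiteness of $\delta$ follows from Lemma 2.4(i).

Finally, let $P$ be any description at a point of $\Gamma$. Applying Lemma 2.4(i) to generic maps based near that point gives
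$$H(n)\le\sum_i\binom{n+\deg P_i-1}{\deg P_i-1}$$
for all large $n$. So $\max_i\deg P_i\ge d$, and in case of equality at least $c_d$ members have degree $d$. The description $Q$ attains both bounds. $\square$

## 5. Analytic Cones and Examples

For a strictly feasible affine map $g:\mathbb R^n\to Z$, consider the least number of functionals in a discretization that is exact on all of $\mathbb R^n$. Let $\Delta(n)$ be the supremum of this number over all such maps. It is nondecreasing in $n$.

We call $K$ *analytic* if $L=K\cap(-K)$ has codimension at least $3$ and $\Sigma\setminus L$ is a real-analytic hypersurface. The first condition only excludes half-spaces and intersections of two half-spaces.

**Theorem 5.1.** *Let $K$ be analytic. If $\Sigma$ has no polynomial point, then $\Delta(n)=\infty$ for every $n\ge2$. Otherwise $\Delta(n)$ is finite for every $n$, and*
$$\Delta(n)=H(n)\qquad(n\ge r+1),$$
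*where $r$ and $H$ come from any application of Proposition 4.3. In particular, if $\Delta(2)<\infty$, then $\Delta$ is eventually a polynomial.*

*Proof.* Theorem 4.4 gives the first assertion, since strictly feasible maps are dense and open. If there is a polynomial point, the proof of that theorem provides a free controlling family. Let $\Gamma$ and $H$ be given by Proposition 4.3 for any such family, and let $n\ge r+1$. Then $\Delta(n)\ge H(n)$.

By the analytic implicit function theorem, $(e,z)\mapsto p_e'(z)$ is analytic on the set where $e\in\operatorname{int}K$ and $z\notin L+\mathbb Re$. Put $s=H(n)+1$, fix $w_1,\dots,w_s\in Z$, and consider
$$\Phi(e,B,\xi_1,\dots,\xi_s)=\det\big(p_e'(B\xi_i)w_k\big)_{i,k=1}^s.$$
Here $B\in\mathcal L(\mathbb R^n,Z)$, $\xi_i\in\mathbb R^n\setminus\{0\}$, and $B\xi_i\notin L+\mathbb Re$.

The domain of $\Phi$ is open and connected. Indeed, the parameters $(e,\xi_1,\dots,\xi_s)$ range over a connected set. For fixed parameters, $B$ ranges over the complement of finitely many closed subspaces of codimension at least $2$.

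Consider the nonempty open part of the domain where all the points $B\xi_i-p_e(B\xi_i)e$ lie in $\Gamma$. There $\Phi$ vanishes whenever the operator $(t,\xi)\mapsto te+B\xi$ is regular, by Proposition 4.3(i). By density and analyticity, $\Phi$ vanishes identically.

Now let $g$ be strictly feasible. The span $E$ of its range has the form $\mathbb Re+\operatorname{range}B$ with $e\in\operatorname{int}K$. Since the $w_k$ were arbitrary, the normals at the points of $(E\cap\Sigma)\setminus L$ span a space $F$ of dimension at most $H(n)$. If there is no such point, let $F$ be spanned by one nonzero element of $K^+$. Every element of $K^+$ is a normal at the points of $L$. Hence Lemma 2.2(i) applies with $O=\mathbb R^n$, and $\Delta(n)\le H(n)$. $\square$

We obtain a converse to [11, Theorem 3.5], with a gap between bounded and linear growth.

**Corollary 5.2.** *An analytic cone has a nonempty weak interior if and only if $\liminf_n\Delta(n)/n=0$.*

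*Proof.* If the weak interior is nonempty, then $\Delta$ is bounded by [11, Theorem 3.5]. Conversely, the condition and Theorem 5.1 imply that $\Delta$ is bounded, say by $s$.

Let $\mu_1,\dots,\mu_k\in K^+$ be independent, and choose a finite-dimensional subspace $E\ni e$ on which they remain independent. Take an exact discretization $T^*$, of rank at most $s$, for a linear parametrization of $E$. The subspace $E\cap\ker T^*$ lies in $-K$, so all the $\mu_i$ annihilate it. Hence $k\le s$. Thus $K^+$ spans a finite-dimensional space, $p$ is weakly continuous, and $\{p<0\}$ is weakly open. $\square$

For the examples, note that a diagonal form $\sum_la_ly_l^d$, with $d\ge2$ and infinitely many $a_l\neq0$, is not decomposable. Suppose that it were a sum of $s$ products, and restrict it to $2s+1$ coordinates with $a_l\ne0$. The $2s$ factors would have a common nonzero complex zero. The gradient of the diagonal form would vanish there, which is impossible.

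**Example 5.3.** Let $1<q<\infty$ and $K=\{(t,y)\in\mathbb R\times\ell_q:t\ge\|y\|_q\}$.

If $q$ is an even integer, then $K$ is analytic, and the single form $\sum_ly_l^q-t^q$ is free and controls $\Sigma\setminus\{0\}$. The module $\mathcal N$ consists of the polynomials in one variable that vanish at $0$. So (15) becomes $\kappa(t)=t^{-q}-1$, and
$$\Delta(n)=\binom{n+q-1}{q-1}\qquad(n\ge2).$$
For the Lorentz cone of [11, Example 4.3], this gives exactly $n+1$ functionals.

If $q$ is not an even integer, then alternative (I) holds on all of $\Sigma$. The normals at $(-\|y\|_q,y)$, for $y\neq0$, are the nonnegative multiples of
$$\big(\|y\|_q^{q-1},\ (|y_l|^{q-1}\operatorname{sgn}y_l)_l\big).$$
Take any $y$ with no zero coordinate, and distinct indices $l_j$ with $|y_{l_j}|\le4^{-j}$. Put $v_{l_j}=-2^jy_{l_j}$, and let the other coordinates of $v$ be zero. Along $y+sv$, coordinate $l_j$ of the displayed normal fails to be smooth exactly at $s=2^{-j}$. The normals therefore span an infinite-dimensional space on every interval around $0$. Such $y$ are dense, so no open piece of $\Sigma$ is controlled by finitely many polynomials.

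**Example 5.4.** Every pair $d\ge2$, $c_d=k\ge1$ occurs for a pointed analytic cone in a Hilbert space. For $y=(y_1,\dots,y_k)\in(\ell_2)^k$, put $S_i(y)=\sum_ly_{i,l}^d$. For small $\varepsilon>0$, the function $\|y\|^2+\varepsilon\sum_iS_i(y)^2$ is convex on the ball of radius $2$. Let $K$ be the cone generated by
$$\Big\{(1,y):\|y\|^2+\varepsilon\sum_iS_i(y)^2\le1\Big\}.$$
It is pointed and analytic. Locally, $\Sigma\setminus\{0\}$ has the equation
$$t^{2d-2}\|y\|^2+\varepsilon\sum_iS_i(y)^2=t^{2d}.$$

For $d\ge3$, the family $(t,\|y\|^2,S_1,\dots,S_k)$ is free and controls this set. The coefficients of the $S_i'$ in a normal are proportional to $(S_1,\dots,S_k)$. The equation can be solved for $\|y\|^2$, so these vectors span $\mathbb R^k$ on every open piece where the family is a submersion.

For $d=2$, use the family $(t,S_1,\dots,S_k)$. The coefficient vectors are proportional to $(t^2+2\varepsilon S_i)_i$. For fixed $t$ these fill an open piece of a sphere centered at $0$, so they again span $\mathbb R^k$. In both cases, Proposition 4.3 and Theorem 5.1 give
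$$\Delta(n)=\frac{k}{(d-1)!}\,n^{d-1}+O(n^{d-2}).$$

## 6. Concluding Remarks

The weak interior condition of [11] corresponds to the first level of a hierarchy. Where a cone is described by polynomials of least degree $d$, a generic affine constraint in $n$ variables needs a number of functionals that is eventually a polynomial of degree $d-1$ in $n$. On open pieces of the boundary with no polynomial description, exact discretization already fails generically in two variables. In particular, logarithmic, fractional and exponential growth cannot occur for analytic cones. Formula (15) computes the counting polynomial from the polynomial vector fields tangent to the boundary of the finite-dimensional set $D$.

For general cones our results are local and generic, and we have proved the global worst-case formula only for analytic cones. The threshold $r+1$ in Proposition 4.3 depends on a free controlling family, and we have not bounded it in terms of $\Delta(2)$.

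## References

[1] T. Ananyan, M. Hochster: Small subalgebras of polynomial rings and Stillman's conjecture, *J. Amer. Math. Soc.* 33 (2020) 291–309.

[2] A. Bik, J. Draisma, R. H. Eggermont: Polynomials and tensors of bounded strength, *Commun. Contemp. Math.* 21 (2019) 1850062.

[3] J. F. Bonnans, A. Shapiro: *Perturbation Analysis of Optimization Problems*, Springer, New York (2000).

[4] D. Eisenbud: *Commutative Algebra with a View Toward Algebraic Geometry*, Springer, New York (1995).

[5] C. Gerth, P. Weidner: Nonconvex separation theorems and some applications in vector optimization, *J. Optim. Theory Appl.* 67 (1990) 297–320.

[6] R. Hartshorne: *Algebraic Geometry*, Springer, New York (1977).

[7] R. Hettich, K. O. Kortanek: Semi-infinite programming: theory, methods, and applications, *SIAM Review* 35 (1993) 380–429.

[8] A. Járai: *Regularity Properties of Functional Equations in Several Variables*, Springer, New York (2005).

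[9] S. Kakutani: Some characterizations of Euclidean space, *Japan. J. Math.* 16 (1939) 93–97.

[10] H. H. Keller: *Differential Calculus in Locally Convex Spaces*, Lecture Notes in Mathematics 417, Springer, Berlin (1974).

[11] A. A. Khan, M. Sama: A multiplier rule for stable problems in vector optimization, *J. Convex Analysis* 19 (2012) 525–539.

[12] S. Lang: *Fundamentals of Differential Geometry*, Springer, New York (1999).

[13] B. Reznick: Banach spaces with polynomial norms, *Pacific J. Math.* 82 (1979) 223–235.

[14] W. M. Schmidt: The density of integer points on homogeneous varieties, *Acta Math.* 154 (1985) 243–296.

[15] V. Timorin: Planarizations and maps taking lines to linear webs of conics, arXiv:1108.1612 (2011).
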